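# Learnable ⟹ Little Falsified

Claude

*Autonomous unpublished manuscript*

## A sharp converse for Solomonoff induction

**Abstract.** Balduzzi bounds the risk of Solomonoff induction from above by hard falsifiability, the negative logarithm of the universal prior. We determine how far below this bound the risk can lie. If a binary string of length $n$ has hard falsifiability $nH(p)$, where $H$ is entropy and $p\le 1/2$, then its risk is at least $np(1-p)-o(n)$. No larger coefficient holds for all universal machines. The extremal examples exploit programs that fall silent without being contradicted. We also find the largest effect such programs can have: normalizing the prior multiplies it by at most $e^{n/e+o(n)}$, and the constant $1/e$ is optimal. The effect is exponential on every universal machine, but its rate depends on the machine. As a result, the invariance theorem fails exponentially for the normalized prior.

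> *Qui tacet consentire videtur* (whoever is silent is taken to agree). – legal maxim.

## 0. Introduction

Can a forecaster discard hypotheses in great numbers while making few mistakes? Balduzzi [2014, §4] describes Solomonoff induction as a process that eliminates programs, and bounds its errors by the amount of elimination. We ask how much that bound can overcharge.

Our main result is the optimal inequality in the opposite direction. It holds for every string and every universal machine.

### 0.0 Non-technical overview

Forecaster holds a weighted collection of programs. Nature reveals a string one letter at a time, and Forecaster keeps the programs that reproduce it.

**A. The risk.** Forecaster predicts by sampling one of the surviving programs that offer a next letter. The risk is the expected number of mistakes.

**B. Falsifiability.** Hard falsifiability measures the weight eliminated, on a logarithmic scale. Balduzzi's bound is
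$$\{\text{risk}\}\le\{\text{falsifiability}\}.$$

**C. Silence.** A program can be eliminated by printing a wrong letter or by printing nothing. Thus
$$\{\text{falsifiability}\}=\{\text{refutation}\}+\{\text{silence}\}.$$
Only the first term is needed to bound the risk.

**D. The converse.** On long binary strings, for $p\le 1/2$,
$$\{\text{falsifiability per letter}\}\ge H(p)\implies\{\text{risk per letter}\}\ge p(1-p).$$
Silence accounts for at most $1/e$ nats per letter.

**E. Optimality.** Both constants are best possible. For example, on a suitable universal machine Forecaster predicts almost three quarters of the bits of an algorithmically random sequence. No machine does better than three quarters.

**F. Dependence on the machine.** Changing the universal machine changes falsifiability by a constant. It can change refutation by almost $n/e$.

### 0.1 Outline of the paper and summary of the main contributions

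Section 1 proves a maximal inequality for enumerations of a universal prior. Section 2 uses it to prove the converse, Theorem D. Section 3 constructs matching examples, Theorem E. Section 4 describes how silence depends on the machine, Theorem F. Each theorem is first deduced from propositions, whose proofs close the section.

The main contributions are:

- the optimal lower bounds on the risk and the logarithmic loss in terms of hard falsifiability;
- the optimal exponent for the effect of normalization, over every finite alphabet;
- the optimal exponent for the disagreement between two normalized universal priors.

All three theorems hold both for Balduzzi's prefix-free machines and for the more common monotone machines.

### 0.2 Related work

Normalization and the basic error bounds go back to Solomonoff [1978]. Hutter [2001] bounds errors in expectation under a computable source. Li and Teng [2026] construct environments on which Solomonoff's error bound is tight. Our lower bound applies to each individual string.

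The ratio between the normalized and unnormalized priors is known to be unbounded. The result is usually credited to Solovay; see Li and Vitányi [2008, Exercise 4.5.6] and the proof in Lattimore, Hutter and Gavane [2011]. The latter paper shows that normalization matters for predicting selected bits, a subject continued by Bauwens and Kuznetsov [2026]. We know of no earlier upper bound on the exponential rate of the ratio beyond the trivial $2^{n+o(n)}$.

The closest antecedent of Section 3 is the non-convergence example of Hutter and Muchnik [2007]. We borrow their device of cutting off a measure at a leftmost random sequence and mixing the result into a universal prior. Lattimore and Hutter [2015] extended non-convergence to every universal mixture. Like them, we use the fact that a constructed semimeasure is an additive component of the mixture. The random ordering in Lemma 3 resembles the $\alpha$-point method in scheduling [Goemans et al. 2002].

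### 0.3 Notation

| | | | |
|---|---|---|---|
| alphabet $\{0,\dots,m-1\}$, $m\ge2$ | $Y$ | risk | $\mathbf R$ |
| machines | $T,U,V$ | hard falsifiability | $\mathbf G$ |
| prior of $T$ | $Q_T$ | refutation (log loss) | $\mathbf L$ |
| Forecaster's strategy | $\psi$ | silence | $\mathbf S$ |

Logarithms are natural. We write $H(\vec p)$ for the entropy of a distribution $\vec p$ on $Y$, and $H(p)$ for that of $(p,1-p)$. We set $p_{<b}=\sum_{c<b}p_c$ and $p_{\le b}=p_{<b}+p_b$. Strings of equal length are ordered lexicographically.

## 1. Universal priors and a maximal inequality

A *monotone machine* $T$ reads bits and prints letters, without erasing. Its prior $Q_T(y)$ is the probability, on fair random input, that the output begins with $y$. We have $Q_T(\emptyset)=1$ and the *semimeasure inequality* $Q_T(x)\ge\sum_bQ_T(xb)$.

The machine is *prefix-free* if it finishes reading before it starts printing. Its output may still be infinite. For nonempty $y$, $Q_T(y)$ is then the sum of $2^{-\mathrm{len}(\pi)}$ over programs $\pi$ whose output begins with $y$. This is Balduzzi's model.

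Fix either class of machines. A member $U$ is *universal* if, for each $T$ in the class, some prefix $\pi$ makes $U$ behave on every input $\pi x$ as $T$ does on $x$. We use three standard facts [Li and Vitányi 2008].

**(U1)** If $U$ is universal and $T$ is in its class, then for some $\gamma>0$ the function $Q_U-\gamma Q_T$ is nonnegative and satisfies the semimeasure inequality. It counts the inputs that do not begin with $\pi$.

**(U2)** Any computably enumerable list of printing algorithms, with positive rational weights of total at most one, is realized by a prefix-free machine. This is the Kraft–Chaitin theorem applied to the binary expansions of the weights. In particular, if $U$ is universal and $\mu\ge0$ is lower semicomputable with $\sum_y\mu(y)<\infty$, then $Q_U\ge\gamma\mu$ for some $\gamma>0$.

**(U3)** If $U$ is universal, $T$ is in its class and $\epsilon\in(0,1]$ is dyadic, then $\epsilon Q_U+(1-\epsilon)Q_T$ is the prior of a universal machine in that class.

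Let $Q=Q_U$ be universal and fix $n$. Running $U$ for increasing times gives computable rational approximations $Q_0\le Q_1\le\cdots$ to $Q$, each satisfying the semimeasure inequality. We start late enough that $Q_0$ is positive on all strings of length at most $n$, and put $Q_{-1}=0$.

**Definition 1 (affordable reweighting).** A *reweighting* specifies the following for each $n$.

- An exponent $\theta\in(0,1]$.
- Levels $0=t_0<\dots<t_k=n$. Strings of these lengths are *vertices*. The *children* of a vertex are its extensions to the next level.
- Positive weights $w_r(z)$ on nonempty vertices, converging to $w(z)$ as $r\to\infty$.

The exponent, levels and weights $w_r(z)$ must be uniformly computable. The reweighting is *affordable* if, for every vertex $x$ shorter than $n$ and every stage $s$, there are majorants $\bar w_r(z)\ge w_r(z)$, nonincreasing in $r\le s$, such that
$$\sum_{z\text{ child of }x}\ \sum_{r=0}^s\bar w_r(z)\big(Q_r(z)^\theta-Q_{r-1}(z)^\theta\big)\le Q_s(x)^\theta. \tag{1}$$
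The majorants may depend on $s$.

**Lemma 1 (maximal inequality).** *For an affordable reweighting there is a constant $C$ such that, for all $n\ge1$ and $y\in Y^n$,*
$$\prod_{j=1}^k w(y_{1:t_j})\le Cn^2\,Q(y)^{1-\theta}.$$

*Proof.* For a vertex $x$ and an extension $y\in Y^n$, let $W_r(y|x)$ be $Q_r(y)^\theta$ times the product of the weights $w_r$ at the vertices after $x$ on the path to $y$. Put
$$f_s(y|x)=\max_{r\le s}W_r(y|x),\qquad F_s(x)=\sum_y f_s(y|x).$$
We show by induction from the leaves that $F_s(x)\le Q_s(x)^\theta$ for all $s$. At a leaf equality holds.

Let $z$ be the child of $x$ on the path to $y$, and set $\bar w_{s+1}=0$. Since $f_r(y|z)$ is nondecreasing and $\bar w_r(z)$ is nonincreasing,
$$f_s(y|x)\le\max_{r\le s}\bar w_r(z)f_r(y|z)\le\sum_{r=0}^s\big(\bar w_r(z)-\bar w_{r+1}(z)\big)f_r(y|z).$$
Sum over $y$ and apply $F_r(z)\le Q_r(z)^\theta$. Summation by parts turns the result into the left side of (1), completing the induction.

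At the root we obtain $\sum_{y\in Y^n}\sup_rW_r(y|\emptyset)\le1$. Hence $\mu(y)=n^{-2}\sup_rW_r(y|\emptyset)$ is summable over all lengths. It is also lower semicomputable. By (U2), $Q(y)\ge\gamma n^{-2}\lim_rW_r(y|\emptyset)$, which is the claim. ∎

## 2. The converse

### 2.0 Setup

Fix a universal prior $Q$. A strategy must output a distribution on $Y$, whereas the ratios $Q(xb)/Q(x)$ need not sum to one. Solomonoff induction is therefore the normalized strategy
$$\psi(b|x)=\frac{Q(xb)}{\sum_cQ(xc)}.$$
The *normalized prior* is $Q^{\rm norm}(y)=\prod_t\psi(y_t|y_{<t})$. We work with finite strings, each of which is a prefix of a computable sequence.

### 2.1 The risk

**Definition A (risk).** For $y\in Y^n$,
$$\mathbf R(y)=\sum_{t=1}^n\big(1-\psi(y_t|y_{<t})\big).$$

Using the unnormalized ratios would only increase the risk, so our lower bounds also hold under that convention.

### 2.2 Falsifiability and silence

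**Definition B (hard falsifiability, refutation).**
$$\mathbf G(y)=-\ln Q(y),\qquad \mathbf L(y)=-\ln Q^{\rm norm}(y).$$

Since $1-a\le-\ln a$, we have $\mathbf R\le\mathbf L\le\mathbf G$. The outer inequality is Balduzzi's bound, written in nats.

**Definition C (silence).**
$$\mathbf S(y)=\mathbf G(y)-\mathbf L(y)=\sum_{t=0}^{n-1}\ln\frac{Q(y_{1:t})}{\sum_cQ(y_{1:t}c)}. \tag{2}$$

Every term is nonnegative. We add a subscript to these quantities when the machine varies.

### 2.3 Learnable ⟹ Little falsified

Risk and refutation are both functions of the odds against the observed letter. Put
$$\mathrm{Loss}_g(y)=\sum_{t=1}^n g\left(\frac{\sum_{c\ne y_t}Q(y_{<t}c)}{Q(y_{1:t})}\right).$$
The choice $g_{\mathbf R}(a)=a/(1+a)$ gives $\mathbf R$, and $g_{\mathbf L}(a)=\ln(1+a)$ gives $\mathbf L$. Below, $g$ is one of these two increasing concave functions. Define
$$\Lambda_g(\vec p)=\sum_bp_b\,g(p_{<b}/p_b),\qquad \kappa_g(\lambda)=\max_{\vec p}\big[H(\vec p)-\lambda\Lambda_g(\vec p)\big],$$
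where terms with $p_b=0$ are zero. Finally, let
$$c_1=0,\qquad c_{m+1}=e^{c_m-1}.$$
Thus $c_2=1/e$, $c_3\approx0.531$, and $c_m<1$ for all $m$.

**Theorem D (converse).** *The following hold for every universal machine.*

1. *Let $m=2$ and $0<p\le1/2$. If strings $y^{(n)}\in Y^n$ satisfy $\liminf\mathbf G(y^{(n)})/n\ge H(p)$, then*
$$\liminf_n\frac{\mathbf R(y^{(n)})}n\ge p(1-p),\qquad \liminf_n\frac{\mathbf L(y^{(n)})}n\ge(1-p)\ln\frac1{1-p}.$$
2. *For every $m$, uniformly over $y\in Y^n$,*
$$\mathbf S(y)\le c_mn+O(\sqrt{n\ln n}).$$

*Proof.* Proposition 2 gives, for each rational $\lambda>0$,
$$\mathbf G(y)\le\lambda\,\mathrm{Loss}_g(y)+n\kappa_g(\lambda)+O(\sqrt{n\ln n}). \tag{3}$$
In part 1, the lower limit of the loss per letter is therefore at least $(H(p)-\kappa_g(\lambda))/\lambda$. By continuity this holds for all real $\lambda>0$. Lemma 4(1) gives the claim for $p<1/2$, and letting $p$ increase to $1/2$ gives the endpoint.

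For part 2, take $g=g_{\mathbf L}$ and $\lambda=1$, and apply Lemma 4(2). ∎

By the Levin–Schnorr theorem, an infinite binary sequence $y$ is Martin-Löf random for the fair coin exactly when $2^nQ_U(y_{1:n})$ is bounded, for $U$ a universal monotone machine. Such a prior dominates every prefix-free prior as well. Taking $p=1/2$ gives the following.

**Corollary D′.** *For every universal machine and every Martin-Löf random binary sequence, $\liminf\mathbf R(y_{1:n})/n\ge1/4$.*

### 2.4 Proofs

**Proposition 2.** *Inequality (3) holds for all $y\in Y^n$, with an implied constant depending only on $m$, $\lambda$ and the machine.*

The main step concerns a single vertex. It shows that the cheapest way to enumerate mass on the children is to complete them one at a time.

**Lemma 3 (one letter at a time).** *For $b\in Y$, let $0<a_b(0)\le\dots\le a_b(s)=p_b$, where $\vec p$ is a distribution. For $u\in(0,1]$ put*
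$$r_b(u)=\min\{r:a_b(r)\ge up_b\},\qquad \ell_b(r)=g\Big(\sum_{c\ne b}a_c(r)/p_b\Big).$$
*Then, for every $\lambda>0$,*
$$H(\vec p)-\lambda\sum_bp_b\int_0^1\ell_b(r_b(u))\,du\le\kappa_g(\lambda).$$

*Proof.* Draw independent uniform variables $u_b$. Order the letters by the stages $r_b(u_b)$, breaking ties alphabetically, and call this order $\prec$. For $c\ne b$,
$$\Pr(c\prec b\mid u_b)\le\Pr\big(r_c(u_c)\le r_b(u_b)\mid u_b\big)=\frac{a_c(r_b(u_b))}{p_c}.$$
Since $g$ is concave and increasing, Jensen's inequality gives
$$\mathbf E\Big[g\Big(\sum_{c\prec b}p_c/p_b\Big)\Bigm|u_b\Big]\le\ell_b(r_b(u_b)).$$
Entropy is invariant under permutations, so every order satisfies
$$H(\vec p)-\lambda\sum_bp_b\,g\Big(\sum_{c\prec b}p_c/p_b\Big)\le\kappa_g(\lambda).$$
Take expectations. ∎

*Proof of Proposition 2.* Write $\kappa=\kappa_g(\lambda)$, which is a computable real. Set
$$\eta=\min\Big\{\tfrac12,\sqrt{\ln(n+1)/n}\Big\},\qquad\theta=1-\eta.$$
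Use all levels $0,1,\dots,n$ and the weights
$$w_r(xb)=\exp\left(-\eta\lambda\,g\Big(\frac{\sum_{c\ne b}Q_r(xc)}{Q_r(xb)}\Big)-\eta\kappa-K\eta^2\right),$$
where the integer $K=K(m,\lambda)$ is chosen below.

To check affordability, fix $x$ and $s$. Let $A=\sum_bQ_s(xb)\le Q_s(x)$ and $a_b(r)=Q_r(xb)/A$, and adopt the notation of Lemma 3. Since $a_b(r)\le p_b$, the numbers
$$\bar w_r(xb)=\exp\big(-\eta\lambda\ell_b(r)-\eta\kappa-K\eta^2\big)$$
are nonincreasing majorants.

Draw $b$ from $\vec p$ and, independently, $u$ uniformly from $(0,1]$. Put
$$Z=-\ln(up_b),\qquad X=Z-\lambda\ell_b(r_b(u)).$$
Write each increment of $a^\theta$ as an integral of $\theta a^{-\eta}$ and substitute $a=up_b$. The left side of (1) becomes
$$A^\theta\,\theta\,e^{-\eta\kappa-K\eta^2}\,\mathbf E e^{\eta X}. \tag{4}$$

We have $\mathbf EZ=H(\vec p)+1$, so Lemma 3 gives $\mathbf EX\le\kappa+1$. Both losses satisfy $g(a)\le\ln(1+a)$, whence $0\le\ell_b\le\ln(1/p_b)\le Z$. Thus $X\le Z$ and $|X|\le(1+\lambda)Z$. Moreover, $\Pr(Z>z)\le me^{-z}$, so $\mathbf E[Z^2e^{Z/2}]$ is bounded in terms of $m$ alone. For large enough $K$, Taylor's theorem yields
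$$\mathbf Ee^{\eta X}\le1+\eta(\kappa+1)+\tfrac12\eta^2(1+\lambda)^2\,\mathbf E[Z^2e^{Z/2}]\le e^{\eta(\kappa+1)+K\eta^2}.$$
Since $\theta\le e^{-\eta}$, expression (4) is at most $A^\theta\le Q_s(x)^\theta$. The reweighting is affordable.

Taking logarithms in Lemma 1 gives
$$\mathbf G(y)\le\lambda\,\mathrm{Loss}_g(y)+n\kappa+K\eta n+\frac{\ln(Cn^2)}\eta,$$
which is (3). ∎

**Lemma 4 (the constants).**

1. *For $m=2$ and $\vec p=(p,1-p)$, the values of $\Lambda_g$ for $g_{\mathbf R}$ and $g_{\mathbf L}$ are $p(1-p)$ and $-(1-p)\ln(1-p)$. If $0<p<1/2$, there is $\lambda>0$ with $\kappa_g(\lambda)=H(p)-\lambda\Lambda_g(\vec p)$.*
2. *For every $m$, $\kappa_{g_{\mathbf L}}(1)=c_m$.*

*Proof.* (1) The formulas follow by substitution. The maximum defining $\kappa_g$ may be restricted to $p\le1/2$. For $g_{\mathbf R}$ this is symmetry. For $g_{\mathbf L}$ it holds because $-p\ln p+(1-p)\ln(1-p)$ is concave on $[0,1/2]$ and vanishes at both ends.

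On $(0,1/2)$ both versions of $\Lambda_g$ increase, and the slopes $dH/d\Lambda_g$ are
$$\frac{2\operatorname{artanh}(1-2p)}{1-2p}\qquad\text{and}\qquad\frac{\ln((1-p)/p)}{1+\ln(1-p)}.$$
Both are positive and decrease in $p$. For the first, use the power series of $\operatorname{artanh}$. The derivative of the second has the sign of $H(p)-1<0$. Thus $H$ is a concave function of $\Lambda_g$, and we take $\lambda$ to be its slope at $p$.

(2) We have $H(\vec p)-\Lambda_{g_{\mathbf L}}(\vec p)=\sum_bp_b\ln(1/p_{\le b})$, which is zero for one letter. With $m+1$ letters the last term vanishes. If the first $m$ letters have total mass $a$, then by induction their largest contribution is $a(c_m-\ln a)$. Its maximum is $e^{c_m-1}$, attained at $a=e^{c_m-1}$. ∎

## 3. Optimality of the converse

### 3.0 Setup

Let $\vec p$ be a distribution on $Y$ with positive rational entries, and let $P(v)=\prod_tp_{v_t}$. We build a machine whose programs are distributed according to $P$, but stop printing whenever they would pass to the right of a target string. Along the target, all letters larger than the correct one disappear from the forecast.

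### 3.1 The constants cannot be improved

**Theorem E (matching examples).** *For every such $\vec p$ and every $\delta>0$, each class of machines contains a universal machine $V$ with the following property. There are strings $y^{(n)}\in Y^n$ such that, for both losses,*
$$\lim_n\frac{\mathbf G_V(y^{(n)})}n=H(\vec p),\qquad\limsup_n\frac{\mathrm{Loss}_{g,V}(y^{(n)})}n\le\Lambda_g(\vec p)+\delta.$$
*Consequently, none of the three leading coefficients in Theorem D can be improved.*

*Proof.* Start with a universal $U$. Take $T$, $y=uz$ and $\omega$ from Proposition 5. By (U3), for dyadic $\epsilon\in(0,1)$ there is a universal $V$ with
$$Q_V=\epsilon Q_U+(1-\epsilon)Q_T.$$
By (5), $(1-\epsilon)\omega P(z)\le Q_V(y)\le8\omega P(z)$. Hence $\mathbf G_V(y)=nH(\vec p)+o(n)$.

Either loss on the header $u$ is at most $\mathbf G_V(u)=O(\ln n)$. If $b$ follows the prefix $v$ in $z$, then (5) and (6) give
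$$\psi_V(b|uv)\ge\frac{(1-\epsilon)p_b}{(1-\epsilon)p_{\le b}+8\epsilon}.$$
As $\epsilon\to0$, the right side tends to $p_b/p_{\le b}$, a forecast whose loss is $g(p_{<b}/p_b)$. The letter $b$ has limiting frequency $p_b$, so a sufficiently small $\epsilon$ gives the bound.

The final assertion follows from Lemma 4 and rational approximation of $\vec p$. ∎

**Corollary E′.** *For every $\delta>0$ there are a universal monotone machine $V$ and a Martin-Löf random binary sequence $y$ with $\limsup\mathbf R_V(y_{1:n})/n\le1/4+\delta$.*

### 3.2 Proofs

**Proposition 5 (silence to the right of a target).** *For every universal $U$ there is a prefix-free machine $T$ with the following property. For all large $n$ there are $y=uz\in Y^n$ and $\omega\in(0,1]$ such that $\mathrm{len}(u)$ and $\ln(1/\omega)$ are $O(\ln n)$, and the letter frequencies of $z$ are $\vec p+o(1)$. Every prefix $v$ of $z$ satisfies*
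$$Q_T(uv)=\omega P(v),\qquad Q_U(uv)\le8\omega P(v). \tag{5}$$
*If $b$ follows $v$ in $z$, then*
$$Q_T(uvc)=\begin{cases}\omega P(v)p_c&c\le b,\\0&c>b.\end{cases} \tag{6}$$

*Proof.* Let $\langle n\rangle$ be a computable prefix-free binary code of length $O(\ln n)$. For a pair $(n,k)$ of positive integers, put
$$u=\langle n\rangle1^k0,\qquad N=n-\mathrm{len}(u),\qquad\omega=2^{-k-1}.$$
Distinct pairs have incomparable headers. Activate the pair when $N>0$ and the enumeration of $Q_U$ reveals that $Q_U(\langle n\rangle)>2^{-k}$. The weights $\omega$ of all activated pairs sum to at most $\sum_nQ_U(\langle n\rangle)\le1$.

For an activated pair, the initial *candidates* are the strings in $Y^N$ in which each letter $b$ occurs $Np_b\pm N^{2/3}$ times. Delete a candidate when one of its prefixes $v$ is seen to satisfy $Q_U(uv)>8\omega P(v)$. The *target* is the least remaining candidate. It can only move to the right.

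For each $h\in Y^N$, create a printing algorithm of weight $\omega P(h)$. It first prints $u$. It then keeps its output equal to $uv$, where $v$ is the longest prefix of $h$ that is at most the corresponding prefix of the current target. Since the target moves right, no letter is ever retracted. If no candidate remains, the algorithm prints nothing further. By (U2), these algorithms form a prefix-free machine $T$.

Now fix a large $n$, and take the least $k$ with $2^{-k}<Q_U(\langle n\rangle)$. By (U2), $Q_U(\langle n\rangle)\ge\gamma n^{-2}$, so $k=O(\ln n)$ and the pair is activated. Minimality gives $Q_U(u)\le4\omega$.

The minimal strings $v$ with $Q_U(uv)>8\omega P(v)$ form a prefix-free set. Their total $P$-probability is therefore at most $Q_U(u)/(8\omega)\le1/2$. By Chebyshev's inequality, the initial candidates have $P$-probability tending to one. Some candidate is never deleted, so the target settles on a string $z$.

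In the limit, $Q_T(uv)$ equals $\omega P(v)$ when $v\le z_{1:\mathrm{len}(v)}$, and is zero otherwise. Together with the survival of $z$, this proves (5) and (6). ∎

*Proof of Corollary E′.* Let $U$ be universal and monotone. Let $\mathcal A$ be the set of infinite binary sequences with $Q_U(y_{1:t})\le2\cdot2^{-t}$ for all $t$. It is effectively closed and, by the argument just given, has measure at least $1/2$. Its least element $y$ is Martin-Löf random by the Levin–Schnorr theorem. In particular, each bit has frequency $1/2$.

The condition $v\le y_{1:\mathrm{len}(v)}$ says that no smaller string of the same length extends to a member of $\mathcal A$. By compactness it is semidecidable. Let $T$ copy its input, releasing each prefix once this condition has been verified. Then $Q_T(v)=2^{-\mathrm{len}(v)}$ for such $v$, and $Q_T(v)=0$ otherwise.

Take $Q_V=\epsilon Q_U+(1-\epsilon)Q_T$. Along $y$, the error probability is $O(\epsilon)$ at every zero and at most $1/2+O(\epsilon)$ at every one. Its average has upper limit at most $1/4+O(\epsilon)$. ∎

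## 4. Dependence on the machine

### 4.0 Setup

The *silence exponent* of a universal machine is
$$\sigma(U)=\limsup_{n\to\infty}\frac1n\max_{y\in Y^n}\mathbf S_U(y).$$
By (U1), two universal priors in the same class agree up to a constant factor. This is the invariance theorem. We show that it does not survive normalization.

### 4.1 The possible exponents

**Theorem F (silence exponents).** *In each class, the silence exponents of universal machines form a dense subset of $(0,c_m]$.*

*Proof.* Theorem D gives $\sigma\le c_m$, and Proposition 6 gives $\sigma>0$. Theorem E and Lemma 4(2) give exponents arbitrarily close to $c_m$. Proposition 7 gives exponents arbitrarily close to zero.

For the intermediate values, take universal $U,V$ in the same class and put $Q^{\alpha}=(1-\alpha)Q_U+\alpha Q_V$. If $Q_U$ and $Q_V$ agree within a factor $K$, then $Q^\alpha$ and $Q^\beta$ agree within a factor $1+K|\alpha-\beta|$. Each term of (2) therefore changes by at most $2K|\alpha-\beta|$. The exponent is thus continuous in $\alpha\in[0,1]$, and dyadic $\alpha$ give universal machines by (U3). ∎

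**Corollary F′ (failure of invariance).** *Any two universal machines in the same class satisfy*
$$\max_{y\in Y^n}\frac{Q_V^{\rm norm}(y)}{Q_U^{\rm norm}(y)}\le e^{c_mn+O(\sqrt{n\ln n})}.$$
*For every $\delta>0$, each class contains a pair for which this maximum is at least $e^{(c_m-\delta)n}$ for all large $n$.*

*Proof.* The logarithm of the ratio is $\mathbf S_V(y)-\mathbf S_U(y)+O(1)$. Theorem D gives the upper bound. For the lower bound, choose $U$ with $\sigma(U)<\delta/3$. By Theorem E, choose $V$ with $\mathbf S_V(y^{(n)})\ge(c_m-\delta/3)n$ for all large $n$. ∎

### 4.2 Proofs

**Proposition 6 (silence is unavoidable).** *For every universal $U$, $\max_{y\in Y^n}\mathbf S_U(y)=\Omega(n)$.*

*Proof.* Apply Proposition 5 with $\vec p$ uniform, and take $\gamma$ from (U1) for the resulting machine $T$. Suppose the prefix $v$ of $z$ is followed by $0$, and put $x=uv$. By (U1), (5) and (6),
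$$Q_U(x)-\sum_cQ_U(xc)\ge\gamma\Big(Q_T(x)-\sum_cQ_T(xc)\Big)\ge\frac\gamma2\,\omega P(v)\ge\frac\gamma{16}Q_U(x).$$
Each of these $n/m+o(n)$ positions contributes at least $\gamma/16$ to (2). ∎

**Proposition 7 (buffering reduces silence).** *Let $U$ be universal. Let $T$ simulate $U$ but release output only in complete blocks of $d$ letters. If $Q_V=\epsilon Q_U+(1-\epsilon)Q_T$ with $\epsilon\in(0,1)$ dyadic, then*
$$\sigma(V)\le\frac4d+4\sqrt\epsilon.$$

*Proof.* Write $Q=Q_U$. Let $B(x)$ be the sum of $Q(z)$ over extensions $z$ of $x$ whose length is the least multiple of $d$ strictly greater than $\mathrm{len}(x)$. Define $B_r$ from $Q_r$ in the same way.

We have $\sum_cQ_T(xc)=B(x)\le\sum_cQ(xc)$, so $\sum_cQ_V(xc)\ge B(x)$. Also, $Q_T(x)=Q(x)$ if $d$ divides $\mathrm{len}(x)$, and $Q_T(x)=B(x)$ otherwise. Therefore
$$\mathbf S_V(y)\le\sum_{t=0}^{n-1}\ln\left(1+\epsilon_t\frac{Q(y_{1:t})}{B(y_{1:t})}\right), \tag{7}$$
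where $\epsilon_t=1$ if $d$ divides $t$ and $\epsilon_t=\epsilon$ otherwise. Silence cannot decrease when a string is extended, so we may assume that $d$ divides $n$.

Fix a residue $i\in\{0,\dots,d-1\}$. Define a reweighting of $Q$ with $\theta=1$, whose levels are the integers in $[0,n]$ congruent to $0$ or $i$ modulo $d$. If $\mathrm{len}(x)\equiv i$, give every child of $x$ the weight
$$w_r=\frac{\sqrt{1+\epsilon_iQ_r(x)/B_r(x)}}{1+2\sqrt{\epsilon_i}}.$$
All other weights are one, and for them (1) is the semimeasure inequality.

At a vertex $x$ with $\mathrm{len}(x)\equiv i$, replacing $Q_r(x)$ by $Q_s(x)$ gives a nonincreasing majorant. Since $B_s(x)\le Q_s(x)$ and $\sqrt{1+a}\le1+\sqrt a$, the left side of (1) is at most
$$\frac1{1+2\sqrt{\epsilon_i}}\int_0^{Q_s(x)}\left(1+\sqrt{\epsilon_iQ_s(x)/a}\right)da=Q_s(x).$$
The reweighting is affordable. By Lemma 1, the terms of (7) with $t\equiv i$ sum to at most
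$$\frac{2n}d\ln(1+2\sqrt{\epsilon_i})+O(\ln n)\le\frac{4n\sqrt{\epsilon_i}}d+O(\ln n).$$
Sum over the $d$ residues. ∎

## 5. Discussion

For Popper, a hypothesis is falsified when it makes a prediction that fails. Hard falsifiability also counts hypotheses that cease to predict. The difference is linear in the length of the data, in the worst case, on every universal machine. Removing it strengthens Balduzzi's bound from $\mathbf R\le\mathbf G$ to $\mathbf R\le\mathbf L$, saving up to $1/e$ nats per bit. Corollary F′ gives the price: the strengthened bound can vary between machines by the same amount.

Theorem D limits every other strengthening as well. At falsifiability rate $H(p)$, no valid bound on the risk can improve on $\mathbf G$ by an asymptotic factor greater than $H(p)/(p(1-p))$. Theorem E shows that the actual gap can come arbitrarily close to this factor.

The converse depends on Forecaster sampling its prediction. In Theorem E, take $m=2$, $p$ just below $1/2$ and $\epsilon$ small. The correct bit then has forecast probability above $1/2$ at every position after the header. A majority vote makes only $O(\ln n)$ mistakes on these strings, although their falsifiability rate is almost maximal.

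Our constants are optimal over the choice of universal machine, and Theorem F shows that no single silence exponent describes all machines. We have not determined whether some machine attains the endpoint $\sigma=c_m$, or whether the error term $O(\sqrt{n\ln n})$ is optimal.
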